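\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}{\LARGE\bf A Slepian--Wolf theorem for convex recovery\\[2mm] with block diagonal matrices}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
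We determine how many rows each block of a block diagonal Gaussian matrix needs for recovery by convex programming, for every convex regularizer and any number of blocks. To leading order, the best total is never larger than for a dense Gaussian matrix. In every orthonormal basis, equal blocks have the dense phase transition on random group-sparse signals. For an arbitrary signal, a decoder that may ask a block for more rows needs at most four times the dense number, plus a logarithmic number per block. No incoherence is assumed, and the results have counterparts for subexponential entries.
\end{abstract}

\section{Introduction}

A structured signal $x\in\R^N$ can often be reconstructed from far fewer than $N$ linear measurements $y=\Phi\Psi x$, where $\Phi$ is the measurement matrix and $\Psi$ is an orthogonal matrix. The standard method is to choose a convex function $f$ that favors the structure and to solve
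\begin{align}\label{P}
\min_{z} f(z)\qquad\text{subject to}\quad \Phi\Psi z=y .
\end{align}
For signals supported on $s$ groups of a partition $\I=\{\I_1,\dots,\I_G\}$ of the coordinates, one takes $f(z)=\|z\|_{\I,1}=\sum_i\|z_{\I_i}\|_2$. We write $g=\max_i|\I_i|$.

Let $K$ be the closed convex cone generated by $\{\Psi(z-x):f(z)\le f(x)\}$. We say that $\Phi$ \emph{succeeds} if $K\cap\ker\Phi=\{0\}$. Success implies that $x$ is the unique solution of \eqref{P}, and the two are equivalent for polyhedral $f$. A dense Gaussian matrix passes from failure to success when its number of rows crosses the statistical dimension
\[
\delta(K)=\E\|\Pi_K\gamma\|_2^2 ,
\]
where $\gamma$ is a standard Gaussian vector and $\Pi_K$ is the projection onto $K$ \cite{Gordon,DT,CRPW,ALMT}. Oymak and Tropp \cite{OT} extended this to other dense ensembles.

In distributed sensing a dense matrix is not available. The vector $\Psi x$ is divided among $L$ sensors, each of which measures its own $d$ coordinates. Thus $N=dL$ and
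\begin{align}\label{Phi}
\Phi=\begin{pmatrix}\Phi_1&&\\&\ddots&\\&&\Phi_L\end{pmatrix}.
\end{align}
We give every sensor an infinite sequence of rows, all entries being i.i.d.\ with mean $0$ and variance $1$, and let $\Phi_l$ consist of the first $m_l$ rows of sensor $l$. We call $\bm=(m_1,\dots,m_L)$ an \emph{allocation} and $M=\sum_l m_l$ its \emph{total}.

For equal blocks, Eftekhari et al.\ \cite{EYRW} and Koep et al.\ \cite{Koep} gave sufficient conditions that involve the coherence of $\Psi$ and several logarithmic factors. Dai, Diao and Wang obtained the following condition for an arbitrary basis.

\begin{theorem}[Theorem 2 in \cite{DDW}]\label{old}
Let $\Psi$ be unitary, let the entries be subexponential with norm $\tau$, and let $m_l=m$ for all $l$. If
\[
m\ge C(\tau)\max\Big(gLs\log\frac{dL}{gs},\ \log\eta^{-1}\Big),
\]
then group $\ell_1$-minimization recovers $s$-group-sparse vectors with probability at least $1-\eta$.
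\end{theorem}

The total here has a factor $L^2$ that a dense matrix does not need. In source coding, by contrast, the Slepian--Wolf theorem \cite{SW} says that separate encoders need no more bits in total than a joint one. Baron et al.\ \cite{Baron} proved an analogue for jointly sparse signals with a combinatorial decoder. We prove one for every convex program \eqref{P}.

Write $h=(h_1,\dots,h_L)$ with $h_l\in\R^d$, and $\sqrt{\bm}=(\sqrt{m_l})_l$. For $\alpha\in(0,\infty)^L$ let $\alpha K=\{(\alpha_lh_l)_l:h\in K\}$. For $u\in[0,\infty)^L$ define
\begin{align}\label{Gamma}
\Gamma(u)=\inf_{\alpha}\ \E\sup_{h\in\alpha K,\ \|h\|_2\le1}\Big(\ip{\gamma}{h}-\sum_{l=1}^L u_l\|h_l\|_2\Big).
\end{align}
Our first result says that $\Gamma$ is, up to a small error, the distance to the set of successful allocations.

\begin{theorem}\label{region}
Let the entries be Gaussian, let $K\subset\R^N$ be any closed convex cone, and let $0<\eta<1/2$. Put $E=C\sqrt{L\log(2L/\eta)}$. For every $u\in[0,\infty)^L$:
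\begin{enumerate}
\item some allocation with $\|\sqrt{\bm}-u\|_2\le\Gamma(u)+E$ succeeds with probability at least $1-\eta$;
\item every allocation with $\|\sqrt{\bm}-u\|_2\le\Gamma(u)-E$ fails with probability at least $1-\eta$.
\end{enumerate}
In particular, the least total $M_*$ that succeeds with probability at least $1-\eta$ satisfies
\begin{align}\label{sumrate}
\Big|\sqrt{M_*}-\inf_\alpha\sqrt{\delta(\alpha K)}\Big|\le E+1 .
\end{align}
\end{theorem}

\begin{remark}\label{remE}
Taking $\alpha=(1,\dots,1)$ gives $M_*\le(1+o(1))\delta(K)$ whenever $\delta(K)\gg L\log(2L/\eta)$. Separate sensors can also do much better. For $L=2$, a unit vector $e$ and $K=\{(ce,h_2):\|h_2\|_2\le c\}$, we have $\delta(K)=(d+1)/2$, yet a single row suffices. The order $\sqrt{L\log L}$ of the error is optimal, see Section \ref{sharp}.
\end{remark}

The best allocation depends on the signal. We give two ways of removing this dependence. The first shows that equal blocks already reach the dense threshold on typical group-sparse signals. Let $\chi_g$ be the length of a standard Gaussian vector in $\R^g$, and for $0<p<1$ put
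\begin{align}\label{rho}
\rho=\frac1g\min_{\beta\ge0}\Big\{p(g+\beta^2)+(1-p)\E(\chi_g-\beta)_+^2\Big\}.
\end{align}
When a fraction $p$ of the groups is active, a dense Gaussian matrix has its transition at about $\rho N$ rows \cite{DJM,ALMT}. For $g=1$ this is the Donoho--Tanner curve.

\begin{theorem}\label{typical}
Let $\Psi$ be any orthogonal matrix, let all groups have size $g$, and let all blocks be Gaussian with $m$ rows. Suppose that the directions $x_{\I_i}/\|x_{\I_i}\|_2$ are independent of each other and of $\Phi$, equal to $0$ with probability $1-p$ and otherwise uniform on the sphere. Put $s=pG$ and assume $\Delta:=C\sqrt{L\log(2L/\eta)/s}\le1$. With probability at least $1-\eta$:
\begin{enumerate}
\item if $m\ge(1+\Delta)\rho d$, then $x$ is the unique solution of group $\ell_1$-minimization;
\item if $m\le(1-\Delta)\rho d$, then $x$ is not a solution.
\end{enumerate}
\end{theorem}

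The second way works for every signal and every regularizer. The decoder finds an allocation by itself, and its only message to a sensor is a request for more rows. Fix $\varepsilon,\eta\in(0,1/2)$, let $q=\lceil C\log(2N/\eta)\rceil$ and $b=q\lceil C(\tau)\varepsilon^{-2}\rceil$, start from $u=0\in\R^L$, and repeat the following round.
\begin{enumerate}[label=(\alph*)]
\item Put $m_l=b\lfloor u_l\rfloor^2$ and obtain the first $m_l+b$ measurements of each sensor. Let $\hat x$ solve \eqref{P} for the allocation $\bm$.
\item On the remaining $b$ \emph{test rows} of sensor $l$, compute the squared residuals of $\hat x$. Average them in $q$ equal batches, and let $r_l$ be the square root of the median of the averages.
\item If $r=0$, output $\hat x$. Otherwise move $u$ in the direction $r$ until some $\lfloor u_l\rfloor$ changes.
\end{enumerate}
We assume that the minimum in (a) is attained, as it is for a norm. Ties may be broken by any measurable rule that depends only on the data of that program.

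\begin{theorem}\label{rateless}
Fix any $f$, $\Psi$ and $x$. With probability at least $1-\eta$, the procedure outputs $x$ after reading at most
\[
(4+\varepsilon)\,\kappa^2\,\delta(K)+C(\tau)\,\varepsilon^{-3}L\log(2N/\eta)
\]
measurements in total. Here $\kappa=1$ for Gaussian entries, and $\kappa=C(\tau)$ for subexponential entries with norm $\tau$.
\end{theorem}

In the setting of Theorem \ref{old}, this removes the factor $L^2$ from the total.

\begin{coro}\label{cor}
Let $\Psi$ be any unitary matrix, let $x\in\mathbb{C}^{dL}$ be $s$-group-sparse, and let the entries be subexponential with norm $\tau$. With probability at least $1-\eta$, the procedure with $f=\|\cdot\|_{\I,1}$ and $\varepsilon=1/4$ recovers $x$ from a total of at most
\[
C(\tau)\Big(sg+s\log\frac{eG}{s}+L\log\frac{2dL}{\eta}\Big)
\]
measurements.
\end{coro}

The sharp constants also survive for subexponential entries, with an error $o(N)$ in the total as in the dense case \cite{OT}.

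\begin{coro}\label{univ}
Let the entries be symmetric and subexponential with norm $\tau$. Suppose that $L/\eta\le d^A$ and $d\ge d_0(\varepsilon,A,\tau)$. Then Theorem \ref{region} holds with $E=\varepsilon\sqrt N$, Theorem \ref{typical} holds with the thresholds $(1\pm\Delta)\rho d\pm\varepsilon d$, and Theorem \ref{rateless} holds with the bound $(4+\varepsilon)\delta(K)+\varepsilon N$.
\end{coro}

\begin{remark}
Our guarantees concern one signal at a time, while those of \cite{EYRW,Koep,DDW} hold for all sparse signals at once. Some such change is unavoidable: for $\Psi=I$, $g=1$ and $s\le d$, an allocation that serves every $s$-sparse signal has total at least $Ls$. The constant $4$ is optimal among rules that see only the sizes of the errors in the blocks, see Section \ref{sharp}. We do not know whether an efficient decoder that uses more information can reach the constant $1$.
\end{remark}

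\begin{remark}
Gaussian min-max theorems for several independent blocks were proved by Dhifallah and Lu \cite{DL} and Akhtiamov et al.\ \cite{Akh}, and an asymptotic version for matrix variables in \cite{MCGMT}. The auxiliary problem of Section \ref{sec3} is a conic form of those in \cite{DL,Akh}. The comparison in \cite{Akh} multiplies probabilities by $2^L$; ours has an additive error linear in $L$ and is not limited to Gaussian entries. Monajemi and Donoho \cite{MD} studied the phase transition for $\Psi=I$, where the program decouples. A criterion for structured matrices to have the Gaussian transition in basis pursuit is given in \cite{Proj}. Checking an estimate on fresh rows goes back to \cite{MSW,Ward}, and step (c) is a form of the relaxation method for linear inequalities \cite{Agmon,MS}.
\end{remark}

\section{Preliminaries}

\subsection{Notations}

The letters $C,c$ denote positive absolute constants, and $C(\tau),c(\tau)$ depend only on the subexponential norm $\tau=\inf\{a>0:\E e^{|\xi|/a}\le2\}$ of an entry $\xi$. Their values may vary between occurrences. For $h\in\R^N$, the \emph{profile} of $h$ is
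\[
|h|=(\|h_1\|_2,\dots,\|h_L\|_2)\in\R^L .
\]
Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. The polar cone of $K$ is $K^\circ$. The Gaussian width of a nonempty set $T$ is $w(T)=\E\sup_{v\in T}\ip{\gamma}{v}$.

The function $\Gamma$ is $1$-Lipschitz. Neither $\Gamma$ nor the event of success changes when $K$ is replaced by $\alpha K$, because $\ker\Phi$ is invariant under scaling of the blocks.

\subsection{Concentration inequalities}

The next two lemmas are standard, see \cite[Theorems 5.5 and 2.10]{BLM}.

\begin{lemma}\label{gauss}
If $F$ is $1$-Lipschitz, then $\E e^{a(F(\gamma)-\E F)}\le e^{a^2/2}$ for all $a\in\R$. Hence $F(\gamma)$ has variance at most $1$, and each one-sided deviation of size $t$ has probability at most $e^{-t^2/2}$.
\end{lemma}

Applied to distance functions, this shows that sets $B_1,\dots,B_n$ of Gaussian measure at least $p$ satisfy
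\begin{align}\label{maxdist}
\E\max_i\dist(\gamma,B_i)\le\sqrt{2\log(1/p)}+\sqrt{2\log n}.
\end{align}

\begin{lemma}[Bernstein's inequality]\label{bern}
Let $X_i$ be independent with $\sum_i\E|X_i|^k\le\frac{k!}{2}va^{k-2}$ for all integers $k\ge2$, and let $S=\sum_i(X_i-\E X_i)$. For $q\ge1$,
\[
\Prob\{|S|>\sqrt{2vq}+aq\}\le2e^{-q},\qquad \|S\|_{L_q}\le C(\sqrt{vq}+aq).
\]
\end{lemma}

\subsection{Centers of a measure}

\begin{lemma}[Rado \cite{Rado}]\label{rado}
For every Borel probability measure on $\R^n$ there is a point such that each closed half-space containing it has measure at least $1/(n+1)$.
\end{lemma}

\begin{lemma}[Yao and Yao \cite{YY}, in the form of \cite{Lehec}]\label{yao}
For every absolutely continuous probability measure on $\R^n$ there are a point $\beta$ and $2^n$ sets $A_i$, each of measure $2^{-n}$, such that every closed half-space containing $\beta$ contains one of the $A_i$.
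\end{lemma}

By separation, $\beta$ lies in the convex hull of any points $\alpha^i\in A_i$, $i=1,\dots,2^n$.

\section{Escape and capture properties}\label{sec3}

In this section we reduce block diagonal matrices to two properties of a single block.

\begin{definition}
Let $\kappa\ge1$, $0<\theta<1/2$ and $t\ge\sqrt{2\log(1/\theta)}$, and let $\Phi_1$ be a block with $m$ rows. The ensemble has the \emph{escape property} with parameters $(\kappa,t,\theta)$ if, for all $m$ and all nonempty $T\subset S^{d-1}$,
\[
\sqrt m\ge\kappa(w(T)+t)\quad\Longrightarrow\quad\Prob\{\overline T\cap\ker\Phi_1\ne\emptyset\}\le\theta .
\]
It has the \emph{capture property} with parameters $(t,\theta)$ if, for all $m$ and all closed convex cones $J\subset\R^d$,
\[
\sqrt m\le\E\|\Pi_J\gamma\|_2-t\quad\Longrightarrow\quad\Prob\{J\cap\ker\Phi_1=\{0\}\}\le\theta .
\]
\end{definition}

\begin{lemma}\label{ensembles}
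\begin{enumerate}
\item Gaussian entries have both properties with $\kappa=1$ and $t=C\sqrt{\log(1/\theta)}$.
\item Subexponential entries have the escape property with $\kappa=C(\tau)$ and $t=\sqrt{2\log(2d/\theta)}$. This remains true when the block acts on $\mathbb{C}^d=\R^{2d}$.
\item Symmetric subexponential entries have both properties with $\kappa=1$, $t=\varepsilon\sqrt d$ and $\theta=d^{-A}$, provided $d\ge d_0(\varepsilon,A,\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Gordon's theorem \cite{Gordon}, $\inf_{v\in T}\|\Phi_1v\|_2\ge\sqrt{m-1}-w(T)-a$ with probability at least $1-e^{-a^2/2}$. This gives escape. By \cite[Theorem 7.1]{ALMT}, if $a=\delta(J)-m\ge0$, then
\[
\Prob\{J\cap\ker\Phi_1=\{0\}\}\le4\exp\Big(-\frac{a^2/8}{\delta(J)+a}\Big).
\]
Under the hypothesis of capture, $t\sqrt{\delta(J)}\le a\le\delta(J)$, so this is at most $4e^{-t^2/16}$.

(ii) Let $T\subset\{v\in\R^d:1/2\le\|v\|_2\le1\}$. Let $\phi_i$ be the rows and $H=m^{-1/2}\sum_i\epsilon_i\phi_i$, with independent signs $\epsilon_i$. The small-ball inequality \cite[Proposition 5.1]{Tropp} states that for $\xi,a>0$, with probability at least $1-e^{-a^2/2}$,
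\[
\inf_{v\in T}\|\Phi_1v\|_2\ge\xi\sqrt m\,\inf_{v\in T}\Prob\{|\ip{\phi_1}{v}|\ge2\xi\}-2\,\E\sup_{v\in T}\ip{H}{v}-\xi a .
\]
For $\xi=1/8$ the probability on the right is at least $c(\tau)$, by the Paley--Zygmund inequality.

Given the signs, $H$ has independent centered coordinates. Subtracting a conditionally independent copy makes them symmetric and does not decrease the expected supremum. By Lemma \ref{bern} their tails at level $a$ are at most $2\exp(-c(\tau)\min(a^2,a\sqrt m))$. After truncation at $\sqrt m$ they are subgaussian, and so contribute at most $C(\tau)w(T)$ by the subgaussian comparison theorem \cite[Section 8.6]{Ver}. The remainder has expected Euclidean norm at most $1$ once $m\ge C(\tau)\log(2d)$. This proves escape. In the complex case, apply the result to those real parts, and to those imaginary parts, of elements of $T$ that have norm at least $1/2$. Both sets have width at most $w(T)$.

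(iii) For compact $T\subset S^{d-1}$ put $\delta(T)=\E(\sup_{v\in T}\ip{\gamma}{v})_+^2$. For symmetric entries with all moments finite, \cite[Theorem I]{OT} gives the following for fixed $\varrho,\varepsilon',A>0$, large $d$ and $\delta(T)\ge\varrho d$. With probability at least $1-d^{-A}$, the kernel misses $T$ if $m\ge(1+\varepsilon')\delta(T)$, and it meets $T$ if $T$ is spherically convex and $m\le(1-\varepsilon')\delta(T)$.

The hypothesis of capture gives $\delta(J)\ge\varepsilon^2d$ and $m\le(1-\varepsilon)^2\delta(J)$, so the second statement applies. For escape, adjoin to $\overline T$ the unit sphere of a subspace of dimension $k=\lceil\varepsilon^2d/16\rceil$. The new set $T'$ satisfies $\sqrt k\le\sqrt{\delta(T')}\le w(T)+1+\sqrt k$, and the first statement applies with $\varepsilon'=\varepsilon/4$.
\end{proof}

We now replace the blocks by Gaussian vectors, one at a time. The first comparison holds simultaneously for all allocations in a product set, which will allow the allocation to depend on the data.

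\begin{lemma}\label{upper}
Assume the escape property. Let $a\in\R^L$, and let $\mathcal M_1,\dots,\mathcal M_L$ be nonempty finite sets of nonnegative integers. With probability at least
\[
\Prob\big\{\ip{\gamma}{h}\le\ip{a}{|h|}\ \text{for all }h\in K\big\}-\theta\sum_l|\mathcal M_l|,
\]
every $\bm\in\prod_l\mathcal M_l$ and every $h\in K$ in the kernel of the corresponding $\Phi$ satisfy
\begin{align}\label{sep}
\ip{\sqrt{\bm}}{|h|}\le\kappa\ip{a+2t}{|h|}.
\end{align}
On this event, each such allocation with $\sqrt{m_l}>\kappa(a_l+2t)$ for all $l$ succeeds.
\end{lemma}

\begin{proof}
Put $c_m=\sqrt m/\kappa-2t$, and take $\gamma$ independent of the rows. For $0\le k\le L$, let $\mathcal E_k$ be the event that there are $h\in K$ and $m_l\in\mathcal M_l$, $l\le k$, with $\Phi_lh_l=0$ for $l\le k$ and
\[
\sum_{l\le k}c_{m_l}\|h_l\|_2+\sum_{l>k}\ip{\gamma_l}{h_l}>\ip{a}{|h|}.
\]
It suffices to show that $\Prob(\mathcal E_k)\le\Prob(\mathcal E_{k-1})+\theta|\mathcal M_k|$.

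Condition on the rows of the sensors $l<k$ and on $\gamma_l$ for $l>k$. Let $\mathcal T$ be the set of pairs
\[
(v,c)=\Big(h_k,\ \ip{a}{|h|}-\sum_{l<k}c_{m_l}\|h_l\|_2-\sum_{l>k}\ip{\gamma_l}{h_l}\Big),
\]
where $h\in K$, $m_l\in\mathcal M_l$ and $\Phi_lh_l=0$ for $l<k$. The event $\mathcal E_{k-1}$ says that $\ip{\gamma_k}{v}>c$ for some pair. If a pair has $v=0$ and $c<0$, both events hold. Otherwise $\mathcal E_k$ says that, for some $m\in\mathcal M_k$, the kernel of the first $m$ rows of sensor $k$ meets
\[
T_m=\{v/\|v\|_2:\ (v,c)\in\mathcal T,\ c<c_m\|v\|_2\}.
\]
If every nonempty $T_m$ has $w(T_m)\le c_m+t$, the escape property bounds the conditional probability of $\mathcal E_k$ by $\theta|\mathcal M_k|$. If some $T_m$ has $w(T_m)>c_m+t$, then $\sup_{v\in T_m}\ip{\gamma_k}{v}>c_m$ with probability at least $1-\theta$, by Lemma \ref{gauss}, and this implies $\mathcal E_{k-1}$. The required inequality holds in both cases.
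\end{proof}

For $v\in(0,\infty)^L$, let $\mathcal A(v)$ be the event that no nonzero $h\in K$ satisfies
\begin{align}\label{aux}
\ip{\gamma_l}{h_l}\ge v_l\|h_l\|_2
\end{align}
for all $l$.

\begin{lemma}\label{lower}
Assume the capture property. Every allocation succeeds with probability at most $\Prob(\mathcal A(\sqrt{\bm}+2t))+L\theta$.
\end{lemma}

\begin{proof}
Put $v=\sqrt{\bm}+2t$. Let $\mathcal E_k$ be the event that no nonzero $h\in K$ satisfies $\Phi_lh_l=0$ for $l\le k$ and \eqref{aux} for $l>k$. We show that $\Prob(\mathcal E_k)\le\Prob(\mathcal E_{k-1})+\theta$, conditioning as before.

The elements of $K$ that satisfy the constraints with $l\ne k$ form a closed convex cone. If it contains a nonzero $h$ with $h_k=0$, neither event holds. Otherwise its image $J$ under $h\mapsto h_k$ is closed, $\mathcal E_k$ is the event $J\cap\ker\Phi_k=\{0\}$, and $\mathcal E_{k-1}$ holds whenever $\|\Pi_J\gamma_k\|_2<v_k$. If $\E\|\Pi_J\gamma_k\|_2\ge\sqrt{m_k}+t$, then $\mathcal E_k$ has conditional probability at most $\theta$. If not, $\mathcal E_{k-1}$ has conditional probability at least $1-\theta$, by Lemma \ref{gauss}.
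\end{proof}

\section{The auxiliary Gaussian problem}

The three lemmas of this section analyze the Gaussian events that appear in Lemmas \ref{upper} and \ref{lower}.

\subsection{The upper bound}

\begin{lemma}\label{cert}
For every $u\in[0,\infty)^L$ there is a deterministic $y\in[0,\infty)^L$ with
\[
\|y\|_2\le\E\sup_{h\in K,\ \|h\|_2\le1}\big(\ip{\gamma}{h}-\ip{u}{|h|}\big)
\]
such that, with probability at least $1-Le^{-t^2/2}$, we have $\ip{\gamma}{h}\le\ip{u+y+t}{|h|}$ for all $h\in K$. For $u=0$, $\|y\|_2^2\le\delta(K)$.
\end{lemma}

\begin{proof}
The closed convex set $Q=K^\circ+\{z:|z|\le u\}$ has support function $\ip{u}{|h|}$ on $K$ and $+\infty$ elsewhere. Put $Y=\gamma-\Pi_Q\gamma$. The supremum in the statement equals $\dist(\gamma,Q)=\|Y\|_2$, and $\ip{\gamma}{h}\le\ip{u+|Y|}{|h|}$ on $K$. Let $y=\E|Y|$, so that $\|y\|_2\le\E\|Y\|_2$. The map $\gamma\mapsto Y$ is $1$-Lipschitz, so Lemma \ref{gauss} applies to each $\|Y_l\|_2$. Finally, $Y=\Pi_K\gamma$ when $u=0$.
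\end{proof}

\subsection{The lower bound}

On the event $\mathcal A(v)$, duality provides a scaling of the blocks. This scaling depends on $\gamma$ and ranges over a noncompact set, so a union bound is not available. We make it deterministic by taking centers of its distribution.

\begin{lemma}\label{scaling}
If $\Prob(\mathcal A(v))\ge\eta/2$, then $\Gamma(v)\le C\sqrt{L\log(2L/\eta)}$.
\end{lemma}

\begin{proof}
Say that $\alpha\in[0,\infty)^L$ \emph{certifies} $(\gamma,v)$ if
\[
\sum_l\alpha_l\big(\ip{\gamma_l}{h_l}-v_l\|h_l\|_2\big)\le0\qquad\text{for all }h\in K .
\]
The certificates form a convex cone. Replacing $K$ by $\beta K$ divides them coordinatewise by $\beta$.

\emph{Step 1: a random certificate.} Fix $\gamma$ in $\mathcal A(v)$. Let $\mathcal S$ be the convex cone of all $a\in\R^L$ such that, for some $h\in K$, $a_l\le\ip{\gamma_l}{h_l}-v_l\|h_l\|_2$ for all $l$. Along a convergent sequence in $\mathcal S$ the vectors $h$ stay bounded, since otherwise a limit point of $h/\|h\|_2$ would satisfy \eqref{aux} for all $l$. Hence $\mathcal S$ is closed. It is disjoint from the probability simplex, because $a\ge0$ forces $h=0$ and then $a=0$. Strict separation gives a certificate with positive coordinates. To fix a measurable choice, let $\alpha(\gamma)$ minimize $\sum_l1/\alpha_l$ among the certificates in the simplex.

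\emph{Step 2: a certificate in a compact set.} Apply Lemma \ref{rado}, in the affine hull of the simplex, to the law of $\alpha(\gamma)$ given $\mathcal A(v)$. The resulting point $\alpha^0$ has positive coordinates, since each half-space $\{\alpha_l\le0\}$ is null. For every $k$, the half-space
\[
\Big\{\alpha:\ \frac{\alpha_k}{\alpha_k^0}\ge\frac1L\sum_l\frac{\alpha_l}{\alpha^0_l}\Big\}
\]
contains $\alpha^0$ and so has measure at least $1/L$. Replace $K$ by $\alpha^0K$. The set $\Omega_k$ of those $\gamma$ for which $(\gamma,v)$ has a certificate with $\alpha_k=1$ and $\sum_l\alpha_l\le L$ now has Gaussian measure at least $\eta/(2L)$.

By \eqref{maxdist} and Markov's inequality, with probability at least $1/2$ the vector $\gamma$ is within $t_1=C\sqrt{\log(2L/\eta)}$ of every $\Omega_k$. Put $v'=v+t_1$. If $\|\gamma-\gamma'\|_2\le t_1$, a certificate of $(\gamma',v)$ also certifies $(\gamma,v')$. Adding one certificate for each $k$, we find that with probability at least $1/2$ the pair $(\gamma,v')$ has a certificate in $[1,L^2]^L$. Cover this cube by at most $(2L)^L$ products of dyadic intervals, choose the most likely one, and rescale $K$ again. Then $(\gamma,v')$ has a certificate in $[1,2]^L$ on an event $\Omega$ of probability at least $p_0=\frac12(2L)^{-L}$.

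\emph{Step 3: a single scaling.} For $\alpha\in[1,2]^L$ put
\[
\varphi(\alpha,\gamma)=\sup_{h\in K,\ \|h\|_2\le1}\sum_l\alpha_l\big(\ip{\gamma_l}{h_l}-v'_l\|h_l\|_2\big).
\]
This function is continuous, convex in $\alpha$, and $2$-Lipschitz in $\gamma$. Draw $\gamma$ conditioned on $\Omega$, and then draw $\alpha$ uniformly from the nonempty open set $\{\alpha\in(1,2)^L:\varphi(\alpha,\gamma)<1\}$. The law of $\alpha$ is absolutely continuous. Let $\beta$ and $A_i$ be given by Lemma \ref{yao}. Each of the open sets
\[
B_i=\{\gamma:\ \varphi(\alpha,\gamma)<1\text{ for some }\alpha\in A_i\cap(1,2)^L\}
\]
has Gaussian measure at least $2^{-L}p_0$.

Take any points $\gamma^i\in B_i$, with corresponding $\alpha^i$. Since $\beta$ is in the convex hull of the $\alpha^i$, we have $\beta\in[1,2]^L$ and, for every $\gamma$,
\[
\varphi(\beta,\gamma)\le\max_i\varphi(\alpha^i,\gamma)\le1+2\max_i\|\gamma-\gamma^i\|_2 .
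\]
Taking the infimum over the $\gamma^i$ and using \eqref{maxdist} gives $\E\varphi(\beta,\gamma)\le C\sqrt{L\log(2L)}$. As $\beta\ge1$, the choice $\alpha=\beta$ in \eqref{Gamma} shows that $\Gamma(v')\le\E\varphi(\beta,\gamma)$. The lemma follows from $\Gamma(v)\le\Gamma(v')+t_1\sqrt L$.
\end{proof}

\subsection{Random group-sparse signals}

We work in the setting of Theorem \ref{typical}. Write $z_{(i)}\in\R^g$ for the part of a vector $z$ in the group $\I_i$, and $\sigma_i$ for the direction of $x_{(i)}$. The directional derivative of $\|\cdot\|_{\I,1}$ at $x$ is
\[
F(z)=\sum_{i:\sigma_i\ne0}\ip{\sigma_i}{z_{(i)}}+\sum_{i:\sigma_i=0}\|z_{(i)}\|_2 .
\]
Let $\beta$ be the minimizer in \eqref{rho}, so that
\begin{align}\label{stat}
p\beta=(1-p)\E(\chi_g-\beta)_+ .
\end{align}
Put $\Lambda=g\rho/p\ge g+\beta^2$ and $\mu=\rho d=\Lambda s/L$. We have $\log(1/p)\le C\Lambda$. This is clear for $p>1/2$, and otherwise it follows from $p\Lambda\ge\frac12\Prob\{\chi_1\ge\beta+1\}\ge e^{-C\Lambda}$.

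For $a\in[0,1]$ and $\gamma$ independent of $x$, define $z$ by
\begin{align}\label{z}
z_{(i)}=\begin{cases}\gamma_{(i)}-(\beta+a\sqrt\Lambda)\sigma_i,&\sigma_i\ne0,\\ (1-\beta/\|\gamma_{(i)}\|_2)_+\,\gamma_{(i)},&\sigma_i=0.\end{cases}
\end{align}

\begin{lemma}\label{balance}
Let $q\ge2$ and $\epsilon=\sqrt{Lq/s}\le1$. For every orthogonal projection $P$ of rank $d$ and for $\zeta\in\{\gamma,z\}$,
\[
\|\ip{\zeta}{Pz}-\mu\|_{L_q}\le C(\epsilon+a)\mu,\qquad \|F(z)+as\sqrt\Lambda\|_{L_q}\le C\epsilon s\sqrt\Lambda .
\]
\end{lemma}

\begin{proof}
The pairs $(\gamma_{(i)},z_{(i)})$ are i.i.d., and their law is invariant under a common orthogonal map of $\R^g$. By \eqref{stat},
\[
\E\ip{\gamma_{(i)}}{z_{(i)}}=g\rho,\qquad g\rho\le\E\|z_{(i)}\|_2^2\le(1+3a)g\rho,\qquad\E F(z)=-as\sqrt\Lambda .
\]
Hence $\mu\le\E\ip{\zeta}{Pz}\le(1+3a)\mu$.

Let $\omega_i=\|\gamma_{(i)}\|_2+2\sqrt\Lambda$. It bounds $\|\gamma_{(i)}\|_2$ and $\|z_{(i)}\|_2$, and it is subgaussian with norm at most $C\sqrt\Lambda$. Since $\log(1/p)\le C\Lambda$, we have $\omega_i\le C\sqrt\Lambda$ outside an event of probability $p^2$. Using the Cauchy--Schwarz inequality on that event, we get
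\begin{align}\label{mom}
\E\|z_{(i)}\|_2^2\,\omega_i^{\,j}\le Cp\Lambda(C\Lambda j)^{j/2},\qquad j\ge1 .
\end{align}
The $i$-th term of $F(z)$ is at most $\|z_{(i)}\|_2$ in absolute value. So \eqref{mom} and Lemma \ref{bern} bound the deviation of $F(z)$ by $C(\sqrt{s\Lambda q}+\sqrt\Lambda q)$, which proves the second claim.

Let $P_{ij}$ be the $g\times g$ blocks of $P$, and let $P'$ be its block diagonal part. By invariance and \eqref{mom}, for $k\ge2$,
\[
\E|\ip{\zeta_{(i)}}{P_{ii}z_{(i)}}|^k\le\E\|P_{ii}z_{(i)}\|_2^2\,\omega_i^{2k-2}\le C\rho\,\tr(P_{ii})\,(C\Lambda k)^{k-1}.
\]
Since $\sum_i\tr P_{ii}=d$ and $\Lambda q=\epsilon^2\mu$, Lemma \ref{bern} gives
\begin{align}\label{diag}
\|\ip{\zeta}{P'z}-\E\ip{\zeta}{Pz}\|_{L_q}\le C(\sqrt{\mu\Lambda q}+\Lambda q)\le C\epsilon\mu .
\end{align}
For the off-diagonal part we use decoupling by a random partition of the groups \cite[Section 6.1]{Ver}. It replaces $\zeta$ by an independent copy, at the cost of a factor $4$. This copy has independent centered groups and is subgaussian with norm at most $C\sqrt\Lambda$. Also $\|(P-P')z\|_2\le\ip{z}{Pz}^{1/2}+\ip{z}{P'z}^{1/2}$. With $W=\|\ip{z}{Pz}\|_{L_q}$, we obtain
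\begin{align}\label{off}
\|\ip{\zeta}{(P-P')z}\|_{L_q}\le C\sqrt{\Lambda q}\,(\sqrt W+\sqrt\mu).
\end{align}
For $\zeta=z$, the bounds \eqref{diag} and \eqref{off} give $W\le C\mu+C\sqrt{\mu W}$, and so $W\le C\mu$. Thus \eqref{off} is at most $C\epsilon\mu$, and the first claim follows.
\end{proof}

\section{Proof of the main results}

\subsection{Fixed allocations}

\begin{proof}[Proof of Theorem \ref{region}]
Take $\theta=\eta/(2L)$ and $t$ from Lemma \ref{ensembles}(i).

(i) Rescale $K$ so that the expectation in \eqref{Gamma} is at most $\Gamma(u)+1$, and let $y$ be given by Lemma \ref{cert}. Let $m_l$ be the least integer with $\sqrt{m_l}>u_l+y_l+3t$. By Lemma \ref{upper} with $a=u+y+t$ and $\mathcal M_l=\{m_l\}$, this allocation succeeds with probability at least $1-2L\theta$. Moreover,
\[
\|\sqrt{\bm}-u\|_2\le\Gamma(u)+1+(3t+1)\sqrt L .
\]

(ii) Suppose that $\bm$ succeeds with probability greater than $\eta$. Lemma \ref{lower} gives $\Prob(\mathcal A(\sqrt{\bm}+2t))\ge\eta/2$. By Lemma \ref{scaling} and the Lipschitz property of $\Gamma$,
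\[
\Gamma(u)\le\|\sqrt{\bm}-u\|_2+2t\sqrt L+C\sqrt{L\log(2L/\eta)}<\|\sqrt{\bm}-u\|_2+E .
\]
Finally, \eqref{sumrate} is the case $u=0$, because $\E\|\Pi_{\alpha K}\gamma\|_2$ differs from $\sqrt{\delta(\alpha K)}$ by at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{typical}]
Keep $\theta$ and $t$ as above, and take $q=\log(16L/\eta)$. The number $\epsilon$ of Lemma \ref{balance} is as small a multiple of $\Delta$ as we wish, if the constant in $\Delta$ is large. Also $t\le C\sqrt q\le C\epsilon\sqrt\mu$. Let $\Psi_l$ consist of the rows of $\Psi$ that belong to sensor $l$. Apply Lemma \ref{balance} to each $P=\Psi_l^\top\Psi_l$. By Markov's inequality, with probability at least $1-\eta/4$,
\begin{align}\label{good}
\|\Psi_lz\|_2^2\le(1+C(\epsilon+a))\mu,\quad \ip{\Psi_l\gamma}{\Psi_lz}\ge(1-C(\epsilon+a))\mu,\quad F(z)\le(C_1\epsilon-a)s\sqrt\Lambda
\end{align}
for all $l$. We use the lemmas of Section \ref{sec3} conditionally on the directions $\sigma_i$, with the standard Gaussian vector $\Psi\gamma$, and then average.

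(i) Take $a=0$. By \eqref{z}, $\ip{\gamma-z}{v}\le\beta F(v)$ for all $v$. So every $h$ in the cone $\Psi\{F\le0\}$, which contains $K$, satisfies $\ip{\Psi\gamma}{h}\le\ip{|\Psi z|}{|h|}$. By \eqref{good} and Lemma \ref{upper}, $\Phi$ succeeds with probability at least $1-\eta$ as soon as $\sqrt m>(1+C\epsilon)\sqrt\mu+2t$. This holds when $m\ge(1+\Delta)\mu$.

(ii) Take $a=2C_1\epsilon$. If $m\le(1-\Delta)\mu$, then on the event \eqref{good} we have $F(z)<0$ and $\ip{\Psi_l\gamma}{\Psi_lz}\ge(\sqrt m+2t)\|\Psi_lz\|_2$ for all $l$. Apply Lemma \ref{lower} to the closed convex cones $\Psi\{v:F(v)\le-\|v\|_2/n\}$ and let $n\to\infty$. With probability at least $1-\eta$, the kernel of $\Phi\Psi$ contains a vector $v$ with $F(v)<0$. Then $x$ is not a minimizer.
\end{proof}

\subsection{The adaptive procedure}

By \eqref{sep}, the profile of any error separates the current allocation from one fixed successful allocation. Moving along the profile therefore cannot take us farther from that allocation, even though we do not know it.

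\begin{proof}[Proof of Theorem \ref{rateless}]
Put $R=10N$, $\theta=\eta/(4L(R+1))$ and $\epsilon=c\varepsilon$ with a small constant $c$. Take $\kappa$ and $t\le C\sqrt{\log(2N/\eta)}$ from Lemma \ref{ensembles}(i) or (ii). Let $y$ be given by Lemma \ref{cert} with $u=0$. Apply Lemma \ref{upper} with $\mathcal M_l=\{bj^2:0\le j\le R\}$. With probability at least $1-\eta/2$, for every $n\in\{0,\dots,R\}^L$ and every $h\in K$ in the kernel for the allocation $(bn_l^2)_l$,
\begin{align}\label{sep2}
\sqrt b\,\ip{n}{|h|}\le\kappa\ip{y+3t}{|h|}.
\end{align}
In each round $f(\hat x)\le f(x)$, so the error $h=\Psi(\hat x-x)$ lies in $K\cap\ker\Phi$. Each $\lfloor u_l\rfloor$ grows by at most one per round. Thus \eqref{sep2} applies with $n=\lfloor u\rfloor$ in the first $R+1$ rounds.

We next show that, with probability at least $1-\eta/2$, in all these rounds
\begin{align}\label{test}
(1-\epsilon)|h|\le r\le(1+\epsilon)|h| .
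\end{align}
Suppose first that $h_l$ is independent of the test rows. A squared residual has mean $\|h_l\|_2^2$ and variance at most $C(\tau)\|h_l\|_2^4$. By Chebyshev's inequality each batch average has relative error at most $\epsilon$ with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $e^{-q/8}$.

The test rows are reused, however, so this independence has to be arranged. Fix $l$ and $j\le R$. Consider the modified procedure in which $r_l$ is replaced by $0$ whenever $\lfloor u_l\rfloor=j$. It uses only the first $bj^2$ rows of sensor $l$, so its estimates are independent of the test rows at level $j$. The two procedures agree until $\lfloor u_l\rfloor=j$. After that, as long as a true round leaves $\lfloor u_l\rfloor$ unchanged, its step length is set by another coordinate and is the same in both. Hence every true estimate computed while $\lfloor u_l\rfloor=j$ is also computed, in the same round, by the modified procedure. A union bound over $l$, $j$ and the rounds shows that \eqref{test} fails with probability at most $L(R+1)^2e^{-q/8}\le\eta/2$.

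Assume \eqref{sep2} and \eqref{test}, and put
\[
\nu=1+\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\kappa}{\sqrt b}\,(y+3t).
\]
Throughout the move in step (c) we have $u\le n+1$, and therefore
\[
\ip{u-1}{r}\le(1+\epsilon)\ip{n}{|h|}\le(1+\epsilon)\frac{\kappa}{\sqrt b}\ip{y+3t}{|h|}\le\ip{\nu-1}{r}.
\]
So $\ip{u-\nu}{r}\le0$, and the move does not increase $\|u-\nu\|_2$. Since $u$ starts at $0$, we get $\|u\|_2\le2\|\nu\|_2$ during the first $R+1$ rounds.

We may choose the constants so that $\sqrt b\ge3\kappa\max(1,t)$. As $\|y\|_2\le\sqrt N$, this gives $\|\nu\|_2\le5\sqrt N$ and $\sum_l\lfloor u_l\rfloor\le2\sqrt L\|\nu\|_2\le R$. Every move increases this sum, so the procedure stops by round $R+1$. At that point $r=0$, and \eqref{test} gives $\hat x=x$. The number of measurements read is at most
\begin{align}\label{count}
b(4\|\nu\|_2^2+L)\le4(1+C\epsilon)\kappa^2\delta(K)+C\epsilon^{-1}L(b+\kappa^2t^2),
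\end{align}
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Identify $\mathbb{C}^d$ with $\R^{2d}$. The preceding proof used only the independence of the rows, the escape property, and the first two moments of a squared residual. By Lemma \ref{ensembles}(ii) it applies to complex signals. The groups have real dimension at most $2g$. For $\beta=\sqrt{2g}+\sqrt{2\log(G/s)}$, Lemma \ref{gauss} gives $\E(\chi_{2g}-\beta)_+^2\le2s/G$. Hence
\[
\delta(K)\le\E\dist^2\big(\gamma,\beta\,\partial\|x\|_{\I,1}\big)\le s(2g+\beta^2+2)\le Cs\big(g+\log(eG/s)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{univ}]
The values of $\theta$ used above are at least $d^{-2A-2}$ for large $d$. Repeat the proofs with Lemma \ref{ensembles}(iii), taking $\kappa=1$ and $t=c\varepsilon^2\sqrt d$. In Theorem \ref{region} the error is $Ct\sqrt L+C\sqrt{L\log(2L/\eta)}\le\varepsilon\sqrt N$. In Theorem \ref{typical} we have $\mu\le d$, so the term $2t$ moves the thresholds by at most $\varepsilon d$. In Theorem \ref{rateless} the bound $\|\nu\|_2\le5\sqrt N$ now follows from $t\le\sqrt d$ and $b\ge9$, and the last term of \eqref{count} is at most $\varepsilon N$.
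\end{proof}

\subsection{Sharpness}\label{sharp}

In both examples the entries are Gaussian, $\Psi=I$, and $h_l=(c_l,\xi_l)\in\R\times\R^{d-1}$.

\emph{The error in Theorem \ref{region}.} Let $L$ be large, $a^2=c\log L$, and
\[
K=\{h:\sqrt d\,\|\xi_l\|_2\le ac_l\text{ for all }l\}.
\]
As $d\to\infty$, we have $\sqrt{\delta(K)}\le(a+1+o(1))\sqrt L$, and a block with $m$ rows fails with probability tending to $\Prob\{\chi_m\le a\}$. For $m\le9a^2$ this is at least $e^{-Ca^2}\ge2L^{-1/2}$. The blocks fail independently. So an allocation that succeeds with probability $1/2$ has at most $\sqrt L$ such blocks, and $\sqrt M\ge2a\sqrt L$. The gap is of order $\sqrt{L\log L}$.

\emph{The constant $4$ in Theorem \ref{rateless}.} Consider any rule, possibly randomized, that increases the allocation until the solver returns $x$, and that sees only the exact error profiles $|\hat x-x|$. We show that no such rule has expected total below $(4-\varepsilon)\delta(K)$ for all $f$ and all ways of breaking ties, even when $\delta(K)\gg L\log N$. The example combines the extremal sequence of Hardy's inequality with the nested random sets used in online load balancing \cite{ANR}.

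Fix $L$, let $B\to\infty$ through the integers, and put $d=B^4$ and $a_k=B(\sqrt k-\sqrt{k-1})$. For a uniformly random permutation $\pi$ of the sensors, take $x=0$ and $f=\dist(\cdot,K)$, where
\[
K=\Big\{h:\ \sqrt d\sum_l\|\xi_l\|_2\le\sum_ka_kc_{\pi(k)}\Big\}.
\]
A unit vector of $K$ has $\sum_l\|\xi_l\|_2\le\|a\|_2/\sqrt d$. With $H_L=\sum_{k\le L}1/k$, this gives
\[
\delta(K)\le(1+o(1))\|a\|_2^2\le(1+o(1))B^2(1+H_L/4).
\]
Let $\xi_l$ be the shortest vector with $\Phi_l(1,\xi_l)=0$, of infinite length if there is none. Its length is at most the norm of the first column of $\Phi_l$ divided by the least singular value of the remaining columns. So with probability $1-o(1)$, $\sqrt d\,\|\xi_l\|_2\le\sqrt{m_l}+o(B)$ for all $l$ and all $m_l\le LB^2$.

Put $S_k=\{\pi(1),\dots,\pi(k)\}$. Let $h^k$ have the blocks $(1,\xi_l)$ for $l\in S_k$ and vanish elsewhere. It is a minimizer exactly when $\sqrt d\sum_{l\in S_k}\|\xi_l\|_2\le B\sqrt k$. The solver returns $h^k$ for the largest such $k$, and $0$ if there is none.

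Consider the first allocation at which none of $h^k,\dots,h^L$ is a minimizer. On the event above it satisfies $\sum_{l\in S_k}\sqrt{m_l}\ge B\sqrt k-o(B)$. It depends on $\pi$ only through $S_k,\dots,S_L$, and given these sets $\pi(k)$ is uniform in $S_k$. By Jensen's inequality, sensor $\pi(k)$ has on average at least $(1-o(1))B^2/k$ rows by then. The expected total is therefore at least $(1-o(1))B^2H_L$. The ratio $H_L/(1+H_L/4)$ tends to $4$ as $L\to\infty$, which proves the claim.

\end{document}
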